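# Fractional Powers of the Logarithm in Deterministic Apple Tasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Under apple tasting feedback, an online classifier sees a label only after predicting $1$. In the realizable case, the optimal randomized mistake bound of a fixed class has order $1$, $\sqrt T$ or $T$. Chase and Mehalel [CM24] showed that in the middle case the deterministic bound lies between $\sqrt T$ and $\sqrt{T\log T}$, and that both ends occur. They asked whether the rates in between occur too, and singled out $\sqrt{T\log\log T}$.

We show that intermediate rates occur already for very simple classes. Hamming balls of radius $r$ over binary strings have deterministic mistake bound
$$\Theta_r\Big(\sqrt{T(\log T)^{1-2^{-r}}}\Big),$$
so every radius has its own rate. Patterns with one wildcard over an infinite alphabet have mistake bound $\Theta(\sqrt{T\log\log T})$. We also realize $\sqrt{Tf(T)}$ for every nondecreasing $f$ between $1$ and $\log T$ that satisfies $f(T^2)=O(f(T))$.

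The lower bounds for balls and patterns follow from a single entropy lemma about hitting sets. As a by-product, we determine the dimension-free size of $\varepsilon$-nets for Hamming balls of radius $r$: it is $\Theta_r\big(\frac1\varepsilon(\log\frac1\varepsilon)^{1-2^{-r}}\big)$.

## 1 Introduction

We consider the apple tasting model of Helmbold, Littlestone and Long [HLL00]. In each of $T$ rounds, a learner receives an instance $x_t$ and predicts its label $h^\star(x_t)\in\{0,1\}$, where $h^\star$ is an unknown member of a known class $\mathcal H$. The label is revealed only if the prediction is $1$. Let $\mathtt M^\star(\mathcal H,T)$ be the smallest worst-case number of mistakes of a deterministic learner.

For randomized learners, the dependence on $T$ is fully understood. Raman, Subedi, Raman and Tewari [RSRT24] proved that the optimal expected number of mistakes has order $1$, $\sqrt T$ or $T$. The classes of rate $\sqrt T$ are called *hard*. Chase and Mehalel [CM24] proved that hard classes can also be learned deterministically, so that
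$$\Omega_{\mathcal H}\big(\sqrt T\big)\le \mathtt M^\star(\mathcal H,T)\le O_{\mathcal H}\big(\sqrt{T\log T}\big).\tag{1}$$
Singletons attain the left side [HLL00], and a randomly constructed class attains the right side [CM24].

This leaves room for a much stronger theorem. Every hard class might sit at one of the two ends of (1), or the logarithm might be needed only for artificial classes. We therefore study the following question, whose first half is posed in [CM24].

> **Which deterministic mistake bounds occur between $\sqrt T$ and $\sqrt{T\log T}$, and do natural classes have them?**

### 1.1 Main results

We identify a hypothesis with the set of instances it labels $1$. All classes below have finite Littlestone dimension and unbounded deterministic mistake bound. By [RSRT24] they are hard, so their randomized rates are all $\sqrt T$.

#### 1.1.1 Hamming balls

Let the instances be the finite binary strings, and let $d$ be the Hamming distance. Strings of different lengths are at infinite distance. Let $\mathcal B_r$ be the class of all balls
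$$B_r(c)=\{x:d(x,c)\le r\}.$$
Here each hypothesis is a ball. This differs from the class of all sets of size at most $r$, which is also called a Hamming ball in [CM24].

**Theorem 1.1 (Hamming balls).** *For every integer $r\ge0$,*
$$\mathtt M^\star(\mathcal B_r,T)=\Theta_r\Big(\sqrt{T(\log T)^{1-2^{-r}}}\Big).$$

Radii $0,1,2,3$ thus give the rates $\sqrt T$, $\sqrt T\log^{1/4}T$, $\sqrt T\log^{3/8}T$ and $\sqrt T\log^{7/16}T$. The upper bound in (1) can be improved for every radius, but no smaller power of the logarithm works for all radii.

#### 1.1.2 Patterns with one wildcard

Now let the instances be the finite strings over $\mathbb N$. A *pattern* is a string in which exactly one position holds the wildcard $*$. It contains every string obtained by replacing $*$ with a symbol. Let $\mathcal W$ be the class of all patterns. Geometrically, these are the axis-parallel lines in all dimensions. This class has exactly the rate singled out in [CM24].

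**Theorem 1.2 (One wildcard).** $\mathtt M^\star(\mathcal W,T)=\Theta\big(\sqrt{T\log\log T}\big)$.

#### 1.1.3 All regular rates

If the class need not be explicit, a mild regularity condition on the rate suffices.

**Theorem 1.3 (Regular rates).** *Let $f:[2,\infty)\to[1,\infty)$ be nondecreasing, with $f(T)\le\log T$ and $f(T^2)=O(f(T))$. Then some class $\mathcal H_f$ satisfies $\mathtt M^\star(\mathcal H_f,T)=\Theta_f\big(\sqrt{Tf(T)}\big)$.*

#### 1.1.4 Epsilon-nets

An *$\varepsilon$-net* for a finite set $P$ of instances is a subset of $P$ that meets every hypothesis containing at least $\varepsilon|P|$ points of $P$.

**Theorem 1.4 (Nets for Hamming balls).** *Fix $r\ge1$. As $\varepsilon\to0$, the maximum over finite sets $P$ of the size of a smallest $\varepsilon$-net with respect to $\mathcal B_r$ is*
$$\Theta_r\Big(\tfrac1\varepsilon\big(\log\tfrac1\varepsilon\big)^{1-2^{-r}}\Big).$$

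The upper bounds of Theorems 1.1, 1.2 and 1.4 are proved in Section 4, and their lower bounds in Section 5. Theorem 1.3 is proved in Section 6.

### 1.2 Additional related work

Devale, Phillips and Ramaswami [DPR26] study apple tasting when the learner chooses the order of the instances. Their bounds in the $\sqrt T$ regime also leave a $\sqrt{\log T}$ gap. We know of no earlier intermediate rate in either model.

Classes of bounded VC dimension have $\varepsilon$-nets of size $O(\frac1\varepsilon\log\frac1\varepsilon)$ [HW87], and this is tight in general [KPW92]. For axis-parallel rectangles the answer is $\Theta(\frac1\varepsilon\log\log\frac1\varepsilon)$ [AES10, PT13]. Our upper bounds share with the shallow-cell method [CGKS12] the principle that few relevant hypotheses per point give small nets. Alon, Hanneke, Moran and Waknine [AHMW26] study a relaxed notion of net for Hamming balls, in which the net need only meet an enlarged ball.

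The closest lower bounds concern nets for lines in the plane. Following [Alo12, BS18, BS20], Hoshen and Samotij [HS26] proved the optimal bound $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$. From [BS18, BS20, HS26] we take the idea of using a random subset of a structured point set. The main theorem of [HS26] applies to almost regular *linear* hypergraphs, in which two edges share at most one vertex, provided the degree is sufficiently larger than the logarithm of the number of vertices. It could replace our entropy lemma for $r=1$. It does not apply to our constructions for $r\ge2$, which are not linear, or to our wildcard construction, whose degree is too small.

The first step of our entropy lemma follows Tao's information-theoretic regularity lemma [Tao06]. The structure to which we apply it is a nested form of the number-on-the-forehead model [CFL83].

## 2 Technical overview

A learner that can afford $m$ false negatives must taste a positive instance of every hypothesis that is positive in more than $m$ rounds. Suppose that this takes $\rho\cdot T/m$ tastes. Balancing the two costs gives $\sqrt{\rho T}$ mistakes, so the task is to determine $\rho$. For $\mathcal B_r$, both bounds lead to the recursion
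$$\rho_0\approx1,\qquad \rho_r\approx\sqrt{\rho_{r-1}\log T}.$$

### 2.1 Technical overview: upper bounds

We first hit all balls of radius $r-1$ that are positive in more than $m/a$ rounds. This costs $a\rho_{r-1}T/m$ tastes. In a ball of radius $r$ that is still not hit, each coordinate of the center is flipped in at most $m/a$ positive rounds.

An expansion argument shows that only about $(T/m)\,T^{O(1/a)}$ such balls can be positive in $m$ rounds. Exponential weights hits them with about $(T/m)(\log T)/a$ further tastes. Hence $\rho_r\lesssim a\rho_{r-1}+(\log T)/a$, and optimizing $a$ gives the recursion.

### 2.2 Technical overview: lower bounds

We use centers consisting of $r$ groups of blocks, with $a_j$ blocks in group $j$. An instance is obtained from a center by erasing one block from each group. The instances in a ball then form the leaves of a tree of height $r$, with $s_j=a_1\cdots a_j$ leaves below each node of height $j$.

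We keep a random half of the instances and let the learner choose a quarter of those. After conditioning on a small amount of information, the choices in sibling subtrees become nearly independent. Independent choices would, with positive probability, miss a ball containing $\Omega(s_r)$ kept instances.

That probability is exponentially small, so the independence must be very accurate. However, at height $j$ an error of $2^{-O(s_j)}$ suffices, and this needs only $O(s_j)$ bits of information per block. The construction therefore fits in $T$ rounds when $a_js_j\approx\log T$ for every $j$. This condition is $s_j\approx\sqrt{s_{j-1}\log T}$.

## 3 Preliminaries

Logarithms and entropies are in base $2$. We give $T$ to the learner. Restarting at powers of two removes this assumption and changes our bounds by constant factors.

The *Littlestone dimension* $\mathtt L(\mathcal H)$ is the largest depth of a perfect binary tree, with instances at internal nodes and labels $0,1$ on their outgoing edges, in which every branch is consistent with some hypothesis. If $V$ is nonempty and $\mathtt L(V)<\infty$, then for each $x$ at most one label $y$ satisfies $\mathtt L(\{h\in V:h(x)=y\})=\mathtt L(V)$. Let $g_V(x)$ be this label, or $0$ if there is none. This is a form of Littlestone's standard optimal algorithm [Lit88].

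**Definition 3.1 (Sampler).** A *marking rule* reads a sequence of at most $T$ instances and decides, deterministically and on arrival, whether to mark each round. At a given time, the *mass* of a hypothesis is the number of rounds so far in which it was positive. The hypothesis is *missed* if none of those rounds is marked.

An *$m$-sampler* for $\mathcal H$ is a marking rule under which every missed $h\in\mathcal H$ has mass at most $m$ after every round. We write $Q(\mathcal H,T,m)$ for the smallest worst-case number of marks of an $m$-sampler.

For example, let $\mathsf{Repeat}_m$ mark the $(m+1)$-th occurrence of each instance. It is an $m$-sampler for singletons, and it makes at most $T/(m+1)$ marks.

**Lemma 3.2.** *Suppose that $Q(\mathcal H,T_0,m_0)+m_0<T_0$ for some $T_0,m_0$. Then $\mathtt L(\mathcal H)<\infty$, and for all $T,m$,*
$$\mathtt M^\star(\mathcal H,T)\le(\mathtt L(\mathcal H)+1)\,\big(Q(\mathcal H,T,m)+m+1\big).$$

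*Proof.* Suppose a tree witnesses $\mathtt L(\mathcal H)\ge T_0$. Walk down it for $T_0$ steps, feeding its instances to an optimal $m_0$-sampler. Take edge $0$ after a mark and edge $1$ otherwise. A hypothesis consistent with this path is missed and has mass greater than $m_0$, a contradiction.

The learner works in phases, starting with $V=\mathcal H$. Each phase uses a fresh copy of an optimal $m$-sampler. If $g_V(x_t)=1$, the learner predicts $1$. Otherwise it passes $x_t$ to the sampler and predicts $1$ exactly when the round is marked. When a revealed label differs from $g_V(x_t)$, the learner restricts $V$ to the hypotheses agreeing with that label and closes the phase.

Closing a phase lowers $\mathtt L(V)$, so there are at most $\mathtt L(\mathcal H)+1$ phases. Consider a phase without its closing round. Its false positives are marked rounds, so there are at most $Q(\mathcal H,T,m)$ of them. The sampler misses the target, so there are at most $m$ false negatives. ∎

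## 4 Upper bounds

The goal of this section is the following theorem.

**Theorem 4.1.**

1. *For $r\ge0$ and $1\le m\le T$, we have $Q(\mathcal B_r,T,m)=O_r\big(\frac Tm(\log\frac{2T}m)^{1-2^{-r}}\big)$.*
2. *For $T\ge4$ and $1\le m\le T/2$, we have $Q(\mathcal W,T,4m)=O\big(\frac Tm\log\log T\big)$.*

Take $m=\lceil\sqrt{\rho T}\rceil$, with $\rho=(\log T)^{1-2^{-r}}$ or $\rho=\log\log T$. Lemma 3.2 then gives the upper bounds of Theorems 1.1 and 1.2.

For Theorem 1.4, put $T=|P|$. If $\varepsilon T\le1$, use all of $P$ as the net. Otherwise run the sampler on $P$ with $m=\lceil\varepsilon T\rceil-1\ge\varepsilon T/2$. The marked instances form an $\varepsilon$-net of the required size.

### 4.1 Upper bounds: completing a marking rule

Given a marking rule $A$, call a hypothesis an *$m$-survivor* if its mass reaches $m$ and $A$ marks none of its first $m$ positive rounds. We hit the survivors with the exponential weights rule of [CM24], modified to use a lower threshold and to let experts arrive over time.

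**Lemma 4.2.** *Let $1\le m\le T$ and $\lambda>0$. Suppose that on every sequence of length at most $T$, the rule $A$ makes at most $q$ marks and leaves at most $2^\lambda T/m$ $m$-survivors. Then*
$$Q(\mathcal H,T,2m)\le q+(\lambda+1)T/m.$$

*Proof.* If $\lambda>m$, mark every round. Otherwise let $\eta=2^{\lambda/m}-1\le\lambda/m$, and use the following rule.

> **Initialize** an empty pool of weighted hypotheses. **In round $t$:**
>
> 1. Mark the round if $A$ marks it.
> 2. If the pool members containing $x_t$ have total weight at least $2^\lambda$, mark the round and remove them. Otherwise multiply their weights by $1+\eta$.
> 3. Insert, with weight $1$, every hypothesis that has just become an $m$-survivor.

Suppose a missed hypothesis has mass $2m$. It entered the pool after its $m$-th positive round and now has weight $(1+\eta)^m=2^\lambda$. Its next positive round will therefore be marked, so the rule is a $2m$-sampler.

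Insertions add total weight at most $2^\lambda T/m$, and multiplications add at most $\eta2^\lambda T$. Each mark in step 2 removes weight at least $2^\lambda$. Hence step 2 makes at most $T/m+\eta T$ marks. ∎

### 4.2 Upper bounds: Hamming balls

We first count the balls whose positive rounds are spread over many coordinates.

**Lemma 4.3.** *Let $r\ge1$, $k\ge2$ and $1\le m\le T$ be integers, and let $a=8rk$. Fix a sequence of at most $T$ binary strings $x_t$. Let $C$ be a set of strings such that each $c\in C$ has a set $I_c$ of $m$ rounds satisfying:*

- *$d(x_t,c)\le r$ for all $t\in I_c$;*
- *in each coordinate, $x_t$ differs from $c$ for at most $m/a$ rounds $t\in I_c$.*

*Then $|C|\le 64a^{2r}(T/m)^{1+2/k}$.*

*Proof.* We may assume that $C$ is finite and nonempty. Put $D=|C|m/T$, and form the bipartite graph joining each $c$ to the rounds in $I_c$. Repeatedly delete centers of degree below $m/2$ and rounds of degree below $D/2$. This removes fewer than $|C|m/2+TD/2=|C|m$ edges, so a nonempty subgraph remains. We work in this subgraph.

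Fix a center $c_0$ in it, and let $C_j$ be the set of its centers within Hamming distance $2rj$ of $c_0$. Let $0\le j<k$ and $c\in C_j$. Call an edge $(c,t)$ *outward* if $x_t$ agrees with $c$ on every coordinate where $c$ differs from $c_0$. There are at most $a/4$ such coordinates, and each rules out at most $m/a$ edges. So $c$ has at least $m/4$ outward edges.

If $(c,t)$ is outward, then $c$ is obtained from $x_t$ by flipping at most $r$ of the coordinates where $x_t$ differs from $c_0$. There are at most $2rj+r<a$ of those coordinates. Thus each round receives at most $a^r$ outward edges from $C_j$, and at least $|C_j|m/(4a^r)$ rounds are adjacent to $C_j$.

Each of these rounds has at least $D/2$ neighbors, all in $C_{j+1}$. Centers have degree at most $m$, so
$$|C_{j+1}|\ge\frac{D}{8a^r}\,|C_j|.$$
Iterating gives $(D/(8a^r))^k\le|C|=DT/m$. Hence $D^{k-1}\le(8a^r)^kT/m$. Since $k\ge2$, we get $D\le64a^{2r}(T/m)^{2/k}$. ∎

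*Proof of Theorem 4.1, item 1.* We use induction on $r$. For $r=0$, use $\mathsf{Repeat}_m$. For $r\ge1$, put
$$\ell=\log(2T/m),\qquad k=\big\lceil2\ell^{2^{-r}}\big\rceil,\qquad a=8rk.$$
If $m<4a$, mark every round. This costs $T<4aT/m$ marks, which is within the bound because $2^{-r}\le1-2^{-r}$.

Otherwise let $m_1=\lfloor m/2\rfloor$ and $m_0=\lfloor m_1/a\rfloor\ge m/(8a)$. Let $A$ be an optimal $m_0$-sampler for $\mathcal B_{r-1}$. Since $\log(2T/m_0)=O_r(\ell)$, induction bounds its number of marks by
$$O_r\Big(\frac{aT}m\,\ell^{1-2^{1-r}}\Big)=O_r\Big(\frac Tm\,\ell^{1-2^{-r}}\Big).$$

Let $B_r(c)$ be an $m_1$-survivor, and let $I_c$ be its first $m_1$ positive rounds. Write $c^i$ for $c$ with coordinate $i$ flipped. Then
$$\{x\in B_r(c):x\text{ differs from }c\text{ at }i\}\subseteq B_{r-1}(c^i)\subseteq B_r(c).$$
After the last round of $I_c$, the rule $A$ misses $B_r(c)$, and hence it misses $B_{r-1}(c^i)$. The latter ball therefore has mass at most $m_0\le m_1/a$ at that time.

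So Lemma 4.3 applies to the centers of the survivors. There are at most $2^\lambda T/m_1$ of them, where
$$\lambda=6+2r\log a+\tfrac2k\log(T/m_1)=O_r\big(\ell^{1-2^{-r}}\big).$$
Lemma 4.2 gives a $2m_1$-sampler with the claimed number of marks, and $2m_1\le m$. ∎

### 4.3 Upper bounds: one wildcard

Here we count survivors by the entropy argument behind the edge-isoperimetric inequality for the cube.

*Proof of Theorem 4.1, item 2.* Let $A=\mathsf{Repeat}_m$. Among the first $2m$ positive rounds of a $2m$-survivor, no string occurs more than $m$ times. The string in a uniformly random one of these rounds thus has entropy at least $1$.

Suppose that $T_n>0$ rounds contain strings of length $n$, and let $X$ be the string in a uniformly random such round. Write $X_{-i}$ for $X$ without coordinate $i$. Then
$$\sum_{i=1}^nH(X_i\mid X_{-i})\le\sum_{i=1}^nH(X_i\mid X_1,\dots,X_{i-1})=H(X)\le\log T.$$
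The left side equals $\sum_p\frac{\mu(p)}{T_n}H(X\mid X\in p)$, where $p$ ranges over the patterns of length $n$ with final mass $\mu(p)>0$.

If $p$ is a survivor, condition further on whether the round is among its first $2m$ positive rounds. This shows that $H(X\mid X\in p)\ge2m/\mu(p)$. Hence at most $\frac{T_n}{2m}\log T$ survivors have length $n$, and there are at most $\frac T{2m}\log T$ in total. Apply Lemma 4.2 with $2m$ in place of $m$ and $\lambda=\log\log T$. ∎

## 5 Lower bounds

Call a nonempty finite set $R$ of instances *$\rho$-resistant* for $\mathcal H$ if, for every $S\subseteq R$ with $|S|\le|R|/4$, some $h\in\mathcal H$ satisfies
$$h\cap S=\emptyset\qquad\text{and}\qquad|h\cap R|\ge\rho.$$
The lower bounds come from the existence of small resistant sets.

**Theorem 5.1.**

1. *Let $r\ge1$ and $b\ge2$ be integers, and let $s=b^{2^r-1}$. Then $\mathcal B_r$ has an $(s/16)$-resistant set $R$ with $\log|R|\le24r\,b^{2^r}$.*
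2. *For every integer $s\ge2$, the class $\mathcal W$ has an $(s/16)$-resistant set $R$ with $\log|R|\le2^{26s}$.*

*In both cases, all strings in $R$ have the same length.*

### 5.1 Lower bounds: from resistant sets to mistakes

**Lemma 5.2.** *If $R$ is $\rho$-resistant for $\mathcal H$ and some hypothesis is disjoint from $R$, then*
$$\mathtt M^\star(\mathcal H,T)\ge\min\big\{|R|/4,\ \rho\lfloor T/|R|\rfloor\big\}.$$

*Proof.* Cycle through $R$ for $T$ rounds, and report the label $0$ whenever the learner predicts $1$. Let $S$ be the set of instances on which it ever predicts $1$.

If $|S|>|R|/4$, choose a target disjoint from $R$. The learner has then made at least $|S|$ false positives. Otherwise, choose a target that avoids $S$ and contains at least $\rho$ points of $R$. It is consistent with the feedback, and each of its positive rounds is a false negative. ∎

*Proof of the lower bounds in Theorems 1.1, 1.2 and 1.4, assuming Theorem 5.1.* For $r=0$, apply Lemma 5.2 to any $\lceil\sqrt T\rceil$ strings, which form a $1$-resistant set.

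For $R$ as in Theorem 5.1, let $R^{(q)}=\{x1^j:x\in R,\ 0\le j<q\}$. This set consists of $q$ copies of $R$ of different lengths. It is also $(s/16)$-resistant. Indeed, a subset with at most a quarter of $R^{(q)}$ has at most a quarter of some copy, and we can append $1^j$ to the center or pattern that resistance provides for that copy. A hypothesis of an unused length is disjoint from $R^{(q)}$.

For large $T$, take the largest $b$ in item 1, or the largest $s$ in item 2, for which the stated bound guarantees $|R|\le\sqrt T$. Then $s=\Theta_r((\log T)^{1-2^{-r}})$ or $s=\Theta(\log\log T)$, respectively. With $q=\lceil\sqrt{sT}/|R|\rceil$ we have $\sqrt{sT}\le|R^{(q)}|\le2\sqrt{sT}$. Since $T\ge4s$, Lemma 5.2 forces at least $\sqrt{sT}/64$ mistakes.

For Theorem 1.4, take the largest $b$ that guarantees $|R|\le1/(16\varepsilon)$. Then $s=\Theta_r((\log\frac1\varepsilon)^{1-2^{-r}})$. Let $P=R^{(q)}$ with $q=\lfloor s/(16\varepsilon|R|)\rfloor$. As $\varepsilon|P|\le s/16$, every $\varepsilon$-net has more than $|P|/4\ge s/(128\varepsilon)$ points. ∎

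### 5.2 Lower bounds: the entropy lemma

Fix integers $a_1,\dots,a_r\ge2$, and put
$$s_0=1,\qquad s_j=a_1\cdots a_j,\qquad s=s_r,\qquad n_j=2^{16}s^5\,64^{s_j}.\tag{2}$$
Consider the rooted tree of height $r$ in which each node of height $j\ge1$ has $a_j$ children of height $j-1$. It has $s$ leaves and fewer than $s$ internal nodes. A leaf counts as lying below itself.

**Definition 5.3 (Keyed system).** A *keyed system* consists of a nonempty finite set $C$, pairwise disjoint sets $X_\tau$ of a common size $N$ indexed by the leaves $\tau$, and maps $x_\tau:C\to X_\tau$. In addition, every non-root node $u$ has a function $K_u$ on $C$, called its *key*. Write $x_u(c)$ for the tuple of all $x_\tau(c)$ with $\tau$ below $u$. For uniformly random $c\in C$, we require:

- **(K1)** Each $x_\tau(c)$ is uniform on $X_\tau$.
- **(K2)** If the leaf $\tau$ lies below a sibling of $u$, then $x_\tau(c)$ determines $K_u(c)$.
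- **(K3)** If the parent of $u$ has height $j$, then given any value of $x_u(c)$, each value of $K_u(c)$ has probability at most $1/n_j$.

In words, a subtree can read the keys of its siblings but not its own. Let $X=\bigcup_\tau X_\tau$, and let $e(c)=\{x_\tau(c):\tau\text{ a leaf}\}$.

**Lemma 5.4.** *In every keyed system, some $R\subseteq X$ is $(s/16)$-resistant for $\{e(c):c\in C\}$.*

*Proof.* Suppose not. Then for every $R\subseteq X$ we can fix $S(R)\subseteq R$, with $|S(R)|\le|R|/4$, that meets every $e(c)$ having at least $s/16$ points in $R$. For $R=\emptyset$, take $S(R)=\emptyset$.

Let $R$ be a uniformly random subset of $X$. Give each $x\in X$ a state
$$\sigma(x)=\begin{cases}\mathsf{out}&x\notin R,\\ \mathsf{free}&x\in R\setminus S(R),\\ \mathsf{hit}&x\in S(R).\end{cases}$$
Let $\sigma_u(c)$ be the tuple of states of the entries of $x_u(c)$. All entropies and mutual informations below are over the randomness of $R$, with $c$ fixed. The symbol $\mathbb E_c$ averages these numbers over $c\in C$.

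**Step 1: choosing what to condition on.** Let $\gamma=N/(2^{10}s^2)$. Among all functions $Z$ of $R$, choose one that minimizes
$$\Phi(Z)=H(Z)+\gamma\sum_{u\ne\text{root}}\mathbb E_c\,H(\sigma_u(c)\mid Z).$$
A minimizer exists because there are finitely many choices up to renaming values. The sum has fewer than $2s$ terms, each at most $2s$. Comparing $Z$ with a constant gives
$$H(Z)\le4\gamma s^2=N/256.\tag{3}$$
For any function $Y$ of $R$, minimality also gives
$$0\le\Phi((Z,Y))-\Phi(Z)=H(Y\mid Z)-\gamma\sum_{u\ne\text{root}}\mathbb E_c\,I(\sigma_u(c);Y\mid Z).$$
Hence every non-root node $u$ satisfies
$$\mathbb E_c\,I(\sigma_u(c);Y\mid Z)\le H(Y)/\gamma.\tag{4}$$
From now on, a *random pair* $(c,z)$ consists of a uniform $c\in C$ and an independent $z$ distributed as $Z$.

**Step 2: siblings are nearly independent.** Fix a node $u$ whose parent has height $j$. For each value $\kappa$ of its key, let
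$$U_\kappa=\{x_\tau(c):K_u(c)=\kappa,\ \tau\text{ below a sibling of }u\}.$$
Let $Y_\kappa$ list the states of all points of $U_\kappa$. By (K2) and the disjointness of the sets $X_\tau$, the sets $U_\kappa$ are pairwise disjoint. Therefore $\sum_\kappa H(Y_\kappa)\le2sN$.

Let $\sigma_{-u}(c)$ collect the tuples $\sigma_{u'}(c)$ over the siblings $u'$ of $u$. For fixed $c$, it is a function of $Y_{K_u(c)}$. For fixed $\kappa$, the nonnegative number $I(\sigma_u(c);Y_\kappa\mid Z)$ depends on $c$ only through $x_u(c)$. Using data processing, then (K3), then (4), we obtain
$$\begin{aligned}
\mathbb E_c\,I(\sigma_u(c);\sigma_{-u}(c)\mid Z)
&\le\mathbb E_c\,I(\sigma_u(c);Y_{K_u(c)}\mid Z)\\
&\le\frac1{n_j}\sum_\kappa\mathbb E_c\,I(\sigma_u(c);Y_\kappa\mid Z)
\le\frac{2sN}{n_j\gamma}=\frac{2^{11}s^3}{n_j}.
\end{aligned}$$

Now let $v$ have height $j\ge1$. Conditioned on $Z=z$, compare the law of $\sigma_v(c)$ with the product of the laws of $\sigma_u(c)$ over the children $u$ of $v$. Let $\Delta_v(c,z)$ be the Kullback–Leibler divergence of the former from the latter. By the chain rule,
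$$\mathbb E_{c,z}\,\Delta_v(c,z)\le\sum_{u\text{ child of }v}\mathbb E_c\,I(\sigma_u(c);\sigma_{-u}(c)\mid Z)\le\frac{2^{11}s^4}{n_j}=\frac{64^{-s_j}}{32s}.$$
Apply Markov's inequality, a union bound over the internal nodes, and Pinsker's inequality. With probability at least $1-1/32$, a random pair satisfies:

**(A)** At every node $v$ of every height $j\ge1$, the two laws above are within total variation distance $8^{-s_j}$.

**Step 3: every leaf can still be out.** The bits $\xi_x=\mathbf 1[x\in R]$ are independent and unbiased. Hence $\sum_xI(\xi_x;Z)\le I(R;Z)\le H(Z)$. By (K1) and (3),
$$\mathbb E_{c,z}\sum_\tau\big(1-H(\xi_{x_\tau(c)}\mid Z=z)\big)=\frac1N\sum_{x\in X}I(\xi_x;Z)\le\frac1{256}.$$
All summands are nonnegative. A bit that equals $0$ with probability below $1/4$ has entropy below $7/8$. So, with probability at least $1-1/32$, a random pair satisfies:

**(B)** Every leaf $\tau$ has $\Pr[\sigma_\tau(c)=\mathsf{out}\mid Z=z]\ge1/4$.

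**Step 4: many leaves can be free.** Let $F(c,z)$ be the set of leaves $\tau$ with $\Pr[\sigma_\tau(c)=\mathsf{free}\mid Z=z]\ge1/4$. By (K1),
$$\mathbb E_{c,z}|F(c,z)|+\frac s4\ \ge\ \mathbb E_{c,z}\sum_\tau\Pr[\sigma_\tau(c)=\mathsf{free}\mid Z=z]\ =\ \frac{\mathbb E|R\setminus S(R)|}N\ \ge\ \frac{3s}8.$$
Thus $\mathbb E_{c,z}|F(c,z)|\ge s/8$. The pairs that violate (A) or (B) contribute at most $s/16$ to this expectation. We can therefore fix a pair $(c,z)$ that satisfies (A), (B) and $|F(c,z)|\ge s/16$.

**Step 5: all these states occur together.** Prescribe the state $\mathsf{free}$ at the leaves in $F(c,z)$, and $\mathsf{out}$ at the other leaves. Let $p_v$ be the probability, given $Z=z$, that $\sigma_v(c)$ equals the prescribed tuple. We claim that $p_v\ge2\cdot8^{-s_j}$ whenever $v$ has height $j$.

For leaves, this follows from (B) and the definition of $F(c,z)$. For $j\ge1$, induction and (A) give
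$$p_v\ge\big(2\cdot8^{-s_{j-1}}\big)^{a_j}-8^{-s_j}=(2^{a_j}-1)\,8^{-s_j}\ge2\cdot8^{-s_j}.$$
In particular, $p_{\text{root}}>0$. So for some outcome $R$, the set $e(c)$ has at least $s/16$ points in $R$ and none in $S(R)$. This contradicts the choice of $S(R)$. ∎

### 5.3 Lower bounds: Hamming balls

*Proof of Theorem 5.1, item 1.* Let $a_j=b^{2^{r-j}}$, and use the notation (2). Then
$$s_j=b^{2^r-2^{r-j}},\qquad a_js_j=b^{2^r},\qquad s=b^{2^r-1}\le s_1^2.$$
For $j\ge1$ we have $\log s\le2s_j$ and $s_j\ge2$. Hence $\log n_j=16+5\log s+6s_j\le24s_j$.

Divide the coordinates into blocks $(j,i)$, where $j\in[r]$ and $i\in[a_j]$. Block $(j,i)$ has $n_j$ coordinates. Let $C$ be the set of strings with exactly one $1$ in each block.

Name each leaf by its path $\tau=(i_r,\dots,i_1)$ from the root, where $i_j\in[a_j]$. Let $x_\tau(c)$ be $c$ with the $r$ blocks $(j,i_j)$ set to zero, and let $X_\tau$ be the image of $x_\tau$. The zero blocks identify $\tau$, so the sets $X_\tau$ are disjoint. Each point of $X_\tau$ has exactly $n_1\cdots n_r$ preimages. Thus these sets have a common size, and (K1) holds.

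For a node $u=(i_r,\dots,i_j)$, whose parent has height $j$, let $K_u(c)$ be block $(j,i_j)$ of $c$. A leaf below a sibling of $u$ leaves this block intact, which gives (K2). Every leaf below $u$ erases it. Given $x_u(c)$, the block is therefore uniform over its $n_j$ values, which gives (K3).

Every $x\in X$ has exactly $r$ fewer ones than every $c\in C$. So $d(x,c)\le r$ if and only if all the ones of $x$ are ones of $c$. This means that $B_r(c)\cap X=e(c)$. Lemma 5.4 now gives an $(s/16)$-resistant set $R\subseteq X$ for $\mathcal B_r$. Finally, $|X|=s|C|/(n_1\cdots n_r)\le|C|$, so
$$\log|R|\le\sum_{j=1}^ra_j\log n_j\le24r\,b^{2^r}.\qquad∎$$

### 5.4 Lower bounds: one wildcard

*Proof of Theorem 5.1, item 2.* Use the tree of height $1$ with leaves $\tau\in[s]$, and let $n=n_1=2^{16}s^564^s\le2^{24s}$. Let $C$ be the set of patterns of length $s(n-1)+1$ in which each symbol of $[s]$ occurs exactly $n-1$ times. Let $x_\tau(c)$ be $c$ with its wildcard replaced by $\tau$.

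The image $X_\tau$ consists of the strings over $[s]$ with $n$ occurrences of $\tau$ and $n-1$ occurrences of every other symbol. These sets are disjoint and have equal size. Each of their points has exactly $n$ preimages, so (K1) holds.

Let $K_\tau(c)$ be the set of positions of the symbol $\tau$ in $c$. Replacing the wildcard by another symbol does not change this set, which gives (K2). The $n$ preimages of a point of $X_\tau$ have different keys, which gives (K3).

The pattern $c$ meets $X$ exactly in $e(c)$. Lemma 5.4 gives an $(s/16)$-resistant set $R\subseteq X$ for $\mathcal W$, and $\log|R|\le sn\log s\le2^{26s}$. ∎

## 6 All regular rates

To prove Theorem 1.3, we glue random finite classes, as [CM24] does for the rate $\sqrt{T\log T}$. We need one additional property, which ensures that a large piece is easy at short horizons. Let $f$ be as in the theorem, and put $s(N)=\lceil f(N)/20\rceil$.

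**Lemma 6.1.** *For every sufficiently large $N$, there is a family $\mathcal H_N$ of $s(N)$-element subsets of an $N$-element set $R_N$ such that:*

1. *$R_N$ is $s(N)$-resistant for $\mathcal H_N$.*
2. *Every subgraph of the point–set incidence graph with at most $N^{0.1}$ vertices has an orientation with all out-degrees at most $3$.*

*Proof.* Write $s=s(N)$, and draw $2^{s+1}N\le4N^{1.05}$ independent uniform $s$-subsets. Each avoids a fixed set of size at most $N/4$ with probability at least $2^{-s}$, because $s\le N/4$. So item 1 fails with probability at most $2^Ne^{-2N}$.

Any $j$ specified incidences are all present with probability at most $(s/N)^j$. The probability that some $v\le N^{0.1}$ vertices span at least $2v$ edges is therefore at most
$$\sum_{1\le v\le N^{0.1}}(5N^{1.05})^v\,(v^2)^{2v}\,(s/N)^{2v}\le\sum_{v\ge1}\big(5s^2N^{-0.55}\big)^v=o(1).$$
Outside this event, every nonempty subgraph with at most $N^{0.1}$ vertices has a vertex of degree at most $3$. Orient its edges away from it, delete it, and repeat. Discarding duplicate sets preserves both items. ∎

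*Proof of Theorem 1.3.* Take the sets $R_N$ to be disjoint, and let $\mathcal H_f$ be the union of the families $\mathcal H_N$. Let $T$ be large, and put $m=\lceil\sqrt{Tf(T)}\rceil\le T$.

For the lower bound, note that $s(m)\ge f(\sqrt T)/20=\Omega(f(T))$. Lemma 5.2, applied to $R_m$, forces $\Omega(\sqrt{Tf(T)})$ mistakes.

For the upper bound, let $s^*=s((8T)^{10})=O(f(T))$ and $m_0=\lfloor m/(s^*+6)\rfloor$. The rule $A=\mathsf{Repeat}_{m_0}$ makes at most $(s^*+6)T/m$ marks. No instance occurs more than $m_0$ times in the first $m$ positive rounds of an $m$-survivor. Every survivor thus has more than $s^*$ elements, and belongs to some $\mathcal H_N$ with $N>(8T)^{10}$.

We claim that there are at most $6T/m$ survivors. Otherwise take $n=\lfloor6T/m\rfloor+1$ of them. Their incidence graph with the instances in the sequence has at most $8T$ vertices. Each of its components lies in a single piece with $N^{0.1}>8T$, so the graph has an orientation with out-degrees at most $3$.

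A survivor points to at most three instances. These account for at most $3m_0\le m/2$ of its first $m$ positive rounds. In each remaining round, the instance points to the survivor. Every round is counted in this way at most three times, so $nm/2\le3T$. This contradicts the choice of $n$.

Lemma 4.2 with $\lambda=3$ now gives $Q(\mathcal H_f,T,2m)\le(s^*+10)T/m=O(\sqrt{Tf(T)})$. Lemma 3.2 completes the proof. ∎

## 7 Future work

**Dependence on the radius.** Theorem 1.1 treats $r$ as a constant. Its exponent suggests that the full logarithm appears when $r$ is about $\log\log\log T$. What is the mistake bound as a joint function of $r$ and $T$?

**Explicit hard sequences.** The classes $\mathcal B_r$ and $\mathcal W$ are explicit, but Lemma 5.4 only proves that resistant sets exist. Can they be constructed efficiently?

**Irregular rates.** Theorem 1.3 does not cover functions $f$ that oscillate or grow in sudden jumps. We do not know which of those are attainable.
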